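# Minimax rates for nonparametric functional autoregression with a contractive operator

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a nonlinear functional autoregression of order one whose operator is a contraction of a Hilbert space and whose innovations are i.i.d. with four moments. No mixing condition is imposed. For every such innovation law, the minimax risk for estimating the operator is determined by the largest variance that the process can leave outside its first $n$ principal components, up to constants, a power of $n$ in the argument and a polynomially small remainder. If the innovations have independent scores with bounded fourth moments and eigenvalues of order $j^{-s}$, the minimax estimation and forecasting risks are of order $(\log n)^{-s}$. One estimator attains this rate without knowing the innovation law or the contraction constant. For Gaussian innovations with this spectrum, every Nadaraya–Watson forecast with a nonnegative kernel loses at least a factor $\log n$ in the worst case, whatever its bandwidth and semi-metric. In the same Gaussian setting, the leading component of the operator is as hard to estimate as the whole operator, although it becomes easier by at least a factor $\log n$ if the marginal law of the process is revealed. We also obtain prediction regions whose mean conditional coverage error in this setting is $O((\log n)^{-s})$.

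**MSC 2020 subject classifications:** 62G08, 62R10, 62M20, 62C20.

**Keywords and phrases:** Functional time series, nonparametric autoregression, minimax rate, principal components, prediction region.

## 1. Introduction

A central task in the analysis of functional time series is to forecast tomorrow's curve from the curves seen so far. The basic nonparametric model for this task is

$$\mathcal X_{t+1}=\Psi(\mathcal X_t)+\mathcal E_{t+1},\tag{1.1}$$

where $\Psi$ is an unknown nonlinear operator on a Hilbert space. This paper asks how well $\Psi$ can be learned by any method, and whether kernel smoothing achieves that accuracy.

For linear $\Psi$ the theory goes back to Bosq (2000) [6]. Aue et al. (2015) [3] forecast through principal components, and Mas and Roche (2026) [17] study minimax prediction. For nonlinear $\Psi$, Zhu and Politis (2017) [22] adapted the kernel methods of Ferraty and Vieu (2006) [9]. Under strong mixing, they proved consistency at a fixed curve, justified a componentwise bootstrap and constructed prediction regions. Krebs and Franke (2018) [13] treated the autoregression bootstrap. Suzuki and Terada (2026) [20] gave conditions for mixing under Gaussian innovations, and convergence rates for Urysohn operators.

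Optimality theory for nonlinear operators has been developed mainly for independent samples. Mas (2012) [16] and Meister (2016) [18] gave lower bounds based on small ball probabilities and metric entropy. Adcock et al. (2024) [1] and Bizeul and Klartag (2025) [5] studied Lipschitz maps under Gaussian and log-concave designs. For a design with independent scores and eigenvalues $j^{-s}$, Adcock et al. (2025) [2] conjectured a squared risk of order $(\log n)^{-s}$. Sharp rates under such product designs are the subject of Liu (2026) [15]. We claim no novelty for the rates in that setting.

These results do not cover (1.1). The design of an autoregression is its stationary law, which depends on the unknown operator. It need not have independent scores, it may be singular with respect to the innovation law, and the sample need not be mixing. Assuming that $\Psi$ is a contraction and that the innovations have four moments, we prove the following.

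- For every innovation law, the minimax estimation risk is governed by the worst-case tail of the principal component spectrum (Theorem 4.1).
- For independent scores with bounded fourth moments and eigenvalues of order $j^{-s}$, the estimation and forecasting risks are of order $(\log n)^{-s}$, and this rate is attained adaptively. For exponentially decaying eigenvalues and scores with bounded densities, the rate has a different exponent from that of regression on the innovations (Theorem 4.2).
- For Gaussian innovations with eigenvalues of order $j^{-s}$, no weighted average of past curves is rate optimal (Theorem 4.3). Moreover, ignorance of the stationary law costs at least a factor $\log n$ in estimating the leading component of $\Psi$ (Theorem 4.4).

For the Brownian bridge innovations used in [22], the optimal forecasting risk is thus of order $(\log n)^{-2}$, whereas the worst-case risk of a kernel forecast is at least of order $(\log n)^{-1}$.

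The results have two limitations. For arbitrary innovation laws, the lower bound concerns prediction at an independent test curve; for the next curve of the same series we prove it under independent scores. Also, our estimator involves an exhaustive search, so it establishes what is attainable and is not meant for computation.

Section 2 describes the model and the estimator, and Section 3 lists the assumptions. Section 4 states the minimax results, and Section 5 treats prediction regions. The proofs are in Section 6.

## 2. The FAR(1) model

Let $\mathbb H$ be a separable, infinite-dimensional real Hilbert space. Let $\mathcal C_L$ be the class of $L$-Lipschitz maps $\Psi:\mathbb H\to\mathbb H$ with $\|\Psi(0)\|\le1$. We consider (1.1) with $\Psi\in\mathcal C_L$, where $0<L<1$, and with i.i.d. innovations of law $\nu$.

Iterating backwards gives the stationary solution $\mathcal X_t=F(\mathcal E_t,\mathcal E_{t-1},\dots)$. The map $F$ is defined whenever $\sum_kL^k\|x_k\|<\infty$, and

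$$\|F(x)-F(x')\|\le\sum_{k\ge0}L^k\|x_k-x'_k\|.\tag{2.1}$$

Denote the law of $\mathcal X_0$ by $\pi=\pi_\Psi$.

We observe $\mathcal X_1,\dots,\mathcal X_n$. Primes on random variables indicate an independent copy of the process. The minimax estimation and forecasting risks are

$$R_n=\inf_{\tilde\Psi}\sup_{\Psi\in\mathcal C_L}E\|\tilde\Psi(\mathcal X'_0)-\Psi(\mathcal X'_0)\|^2,\qquad R_n^{f}=\inf_{\tilde{\mathcal X}_{n+1}}\sup_{\Psi\in\mathcal C_L}E\|\tilde{\mathcal X}_{n+1}-\Psi(\mathcal X_n)\|^2.$$

The infima run over all measurable procedures based on the sample, and these may use $\nu$ and $L$. Each risk is the excess of a mean squared prediction error over $E\|\mathcal E_0\|^2$.

**Remark 2.1.** Contraction does not imply strong mixing. Take Gaussian innovations with eigenvectors $e_j$ and eigenvalues $j^{-2}$, and the linear operator $\Psi e_j=Le_{2j^2}$. At any fixed lag $k$, the correlation between $\langle\mathcal X_0,e_j\rangle$ and $\langle\mathcal X_k,\Psi^ke_j\rangle$ tends to one as $j\to\infty$ through odd values.

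Our estimator fits Lipschitz maps to a finite list of synthetic scatter plots and lets the data choose among the fits. Put $M=\lfloor n^{1/10}\rfloor$ and $q=\lfloor\sqrt n/2\rfloor$. Let $\mathcal V$ be the list of uniform distributions on subgroups of $\{-1,1\}^M$. It has at most $2^{M^2}$ members.

**Algorithm 2.1.**

1. Take each law in $\mathcal V$, a random vector $v$ with that law, and each pair of $M\times M$ matrices $A,B$ with entries in $n^{-1}\mathbb Z\cap[-n,n]$. Choose a map $f$ that minimizes $(E|Bv-f(Av)|^2)^{1/2}$, to within $1/n$, among 1-Lipschitz maps $f:\mathbb R^M\to\mathbb R^M$ with $|f(0)|\le1$.
2. Let $U:\mathbb R^M\to\mathbb H$ map the standard basis to $M$ leading orthonormal eigenvectors of $\hat\Sigma=q^{-1}\sum_{i=1}^q\mathcal X_{iq}\otimes\mathcal X_{iq}$.
3. Among the operators $\tilde\Psi=UfU^*$, with $f$ from Step 1, let $\hat\Psi$ minimize
$$\frac1q\sum_{i=q+1}^{2q}\min\{\|\mathcal X_{iq+1}-\tilde\Psi(\mathcal X_{iq})\|^2,\ n^{1/16}\}.$$

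The corresponding forecast is $\hat\Psi(\mathcal X_n)$.

## 3. Assumptions and notations

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the covariance operator of $\mathcal E_0$, with orthonormal eigenvectors $e_j$. We use the following assumptions.

**(A1)** $E\mathcal E_0=0$ and $0<E\|\mathcal E_0\|^4<\infty$.

**(A2)** $\mathcal E_t=\sum_j\sqrt{\lambda_j}\,\xi_{t,j}e_j$, where the scores $\xi_{t,j}$ are independent, with mean zero, variance one and $E\xi_{t,j}^4\le\kappa$.

**(A3)** $\lambda_j\asymp j^{-s}$ for some $s>1$.

**(A4)** $\lambda_j\asymp\exp(-\zeta j^\omega)$ for some $\zeta,\omega>0$, and the scores have uniformly bounded densities.

Assumption (A1) is in force throughout. Gaussian innovations satisfy (A2). Assumptions (A3) and (A4) are alternatives.

For a square-integrable random element $Y$ of a Hilbert space, let $\operatorname{tail}_m(Y)=\sum_{j>m}\mu_j$, where $\mu_1\ge\mu_2\ge\dots$ are the eigenvalues of its covariance operator. Define

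$$\tau(m)=\sup_{\Psi\in\mathcal C_L}\operatorname{tail}_m(\mathcal X_0).$$

This is the largest variance left unexplained by $m$ principal components.

The letters $c,C$ denote positive constants that may depend on $\nu$ and $L$, but not on $n$ or $\Psi$. All bounds are asserted for sufficiently large $n$.

## 4. Asymptotic study

### 4.1. Estimation of the operator $\Psi$

The first theorem holds for every innovation law satisfying (A1).

**Theorem 4.1.** *Assume (A1). Then*

$$c\,\tau(n^4)\le R_n\le C\{\tau(n^{1/40})+n^{-1/16}\}.$$

*The upper bound also holds for $R_n^f$. It is attained by Algorithm 2.1 after one distribution, depending only on $\nu$, $L$ and $n$, is added to $\mathcal V$.*

In particular, $R_n\asymp\tau(n)$ whenever $\tau(m)\le C\tau(m^2)$ for all $m$, as is the case for logarithmic rates. Under independent scores the rate can be made explicit.

**Theorem 4.2.** *Assume (A1) and (A2).*

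*(a) Under (A3), $R_n\asymp R_n^f\asymp(\log n)^{-s}$.*

*(b) Under (A4), $\log(1/R_n)\asymp\log(1/R_n^f)\asymp(\log n)^{\omega/(2\omega+1)}$.*

*In both cases Algorithm 2.1, as stated, attains these orders.*

**Remark 4.1.** For independent regression on a product design with the spectrum in (A4) and $\omega\ge1$, the exponent is $\omega/(\omega+1)$ [2, Theorem 2.5]. The autoregression is harder because the current curve can store earlier innovations.

**Remark 4.2.** Under (A1)–(A3), the two theorems give $\tau(m)\asymp(\log m)^{-s}$. A nonlinear contraction can therefore spread variance over far more principal components than its innovations do.

### 4.2. Kernel forecasts

The Nadaraya–Watson forecast is a convex combination of the observed curves. This property alone prevents it from being optimal.

**Theorem 4.3.** *Assume Gaussian innovations and (A3), and let $\Psi(x)=L\sum_j\langle x,e_{2j}\rangle e_{2j-1}$. Let $\tilde{\mathcal X}_{n+1}=\sum_{t=1}^nw_t\mathcal X_t$, where the weights are arbitrary functions of the data with $\sum_t|w_t|\le W$. Then*

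$$E\|\tilde{\mathcal X}_{n+1}-\Psi(\mathcal X_n)\|^2\ge c_W(\log n)^{1-s},$$

*where $c_W>0$ depends only on $W$, $\nu$ and $L$.*

This covers every nonnegative kernel, every bandwidth and every semi-metric, including data-driven ones. It also covers nearest neighbour forecasts.

### 4.3. Estimation of a component $\psi$

Let $\psi=\langle\Psi(\cdot),e_1\rangle$, as in the auxiliary scalar-response model of [22], and put

$$R_n^c=\inf_{\tilde\psi}\sup_{\Psi\in\mathcal C_L}E|\tilde\psi(\mathcal X_0')-\psi(\mathcal X_0')|^2.$$

Define $R_n^{c,\pi}$ in the same way, except that the estimator is also given the stationary law $\pi_\Psi$.

**Theorem 4.4.** *Assume (A1)–(A3).*

*(a) $R_n^c\asymp(\log n)^{-s}$.*

*(b) If the innovations are Gaussian, then $R_n^{c,\pi}\le C(\log n)^{-s-1}$.*

**Remark 4.3.** In the proof of (a), the operator stores one score of the previous curve in the current curve, multiplied by a random vector field that cannot be learned from $n$ observations. The functional $\psi$ decodes that score. The bound applies to fitted functionals of the current curve. We leave open whether a forecast of one component that also reads earlier curves can attain the faster rate in (b).

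## 5. Prediction regions

The validity of the regions in [22, Corollary 7.1] rests on mixing and on an assumed convergence of the residual law. For Gaussian innovations, Theorem 4.2 yields regions that need neither assumption.

**Algorithm 5.1.**

1. Compute the held-out squared residuals $\|\mathcal X_{iq+1}-\hat\Psi(\mathcal X_{iq})\|^2$ for $2q<i\le3q$.
2. For $\beta\in(0,1)$, let $\hat u$ be their $\lceil(1-\beta)q\rceil$-th smallest value.
3. Report $\hat{\mathcal B}=\{x:\|x-\hat\Psi(\mathcal X_n)\|^2\le\hat u\}$.

**Theorem 5.1.** *Assume Gaussian innovations and (A3). Then*

$$\sup_{\Psi\in\mathcal C_L}E\,\big|P(\mathcal X_{n+1}\in\hat{\mathcal B}\mid\mathcal X_1,\dots,\mathcal X_n)-(1-\beta)\big|\le C(\log n)^{-s}.$$

## 6. Appendix: Proofs

Write $\|Y\|_p=(E\|Y\|^p)^{1/p}$, and put

$$\mathcal Y=(\mathcal X_0,\Psi(\mathcal X_0)),\qquad \mathcal R(\tilde\Psi)=\int\|\tilde\Psi-\Psi\|^2d\pi.$$

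Note that $\|\mathcal X_0\|_4\le(1+\|\mathcal E_0\|_4)/(1-L)$.

### 6.1. An oracle inequality

We use a coupling of the type in [11], and selection from a finite skeleton as in [21]. For each $i\ge1$, restart the recursion at time $(i-1)q+1$ from a fresh draw from $\pi$, keeping the original innovations. Record its values at times $iq$ and $iq+1$. These *coupled pairs* have three properties:

- They are i.i.d. with the law of $(\mathcal X_0,\mathcal X_1)$.
- Those with index at least $i$ are jointly independent of $\{\mathcal X_t:t\le(i-1)q+1\}$.
- Each is within $CL^q$ in $L^4$ of the corresponding observed pair.

**Lemma 6.1.** *Suppose that Step 3 selects $\hat\Psi$ from a set $\mathcal F\subset\mathcal C_1$ that depends on the data only through $\mathcal X_1,\dots,\mathcal X_{q^2}$, and that $\log|\mathcal F|\le n^{1/4}$. Then*

$$E\mathcal R(\hat\Psi)\le E\min_{\mathcal F}\mathcal R+Cn^{-1/16}.$$

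*The same holds for real-valued candidates and the response $\langle\mathcal X_{t+1},e_1\rangle$.*

*Proof.* For fixed $\tilde\Psi\in\mathcal C_1$ we have

$$E\|\mathcal X_1-\tilde\Psi(\mathcal X_0)\|^2=E\|\mathcal E_0\|^2+\mathcal R(\tilde\Psi).$$

We bound the distance between this quantity and the criterion, uniformly over $\mathcal F$. By the fourth moment bound, truncation changes the expectation by at most $Cn^{-1/16}$. The truncated loss is $2n^{1/32}$-Lipschitz in each curve, so passing to the coupled pairs costs at most $Cn^{1/32}L^q$ in mean. Given $\mathcal F$, Hoeffding's inequality bounds the expected maximal deviation of the coupled averages by

$$n^{1/16}\sqrt{\log(2|\mathcal F|)/q}\le Cn^{-1/16}.$$

The excess risk of the minimizer is at most twice the uniform distance. The scalar case is identical. ∎

**Lemma 6.2.** *Suppose that $\mathcal Y$ can be defined jointly with a vector $v$ whose law is in $\mathcal V$ and whose nonzero coordinates are orthonormal in $L^2$. Put*

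$$\Delta=E\Big\|\mathcal Y-\sum_{i\le M}v_iE(v_i\mathcal Y)\Big\|^2.$$

*Then the estimation and forecasting risks of $\hat\Psi$ are at most $C(\Delta+n^{-1/16})$. This remains true if one further law is added to $\mathcal V$.*

*Proof.* Let $\Sigma=E\,\mathcal X_0\otimes\mathcal X_0$, $\hat P=UU^*$ and $\hat b^2=\operatorname{tr}((I-\hat P)\Sigma)$. The coupling gives $E\|\hat\Sigma-\Sigma\|_{HS}\le Cq^{-1/2}$. The approximant of $\mathcal X_0$ in $\Delta$ takes values in an $M$-dimensional space. Comparing $\hat P$ with the projection on that space gives

$$E\hat b^2\le\Delta+\sqrt{2M}\,E\|\hat\Sigma-\Sigma\|_{HS}\le\Delta+Cn^{-1/5}.$$

Now fix $U$, and take norms with respect to a fresh copy of $(\mathcal X_0,v)$. Since $\Psi(\mathcal X_0)=E(\mathcal X_1\mid\mathcal X_0)$, Jensen's inequality gives $\|(I-\hat P)\Psi(\mathcal X_0)\|_2\le\hat b$.

Apply $U^*$ to the coefficients $E(v_i\mathcal Y)$, which are bounded, and round them to the grid. This produces matrices $A,B$ such that, with $\epsilon=\sqrt\Delta+M/n$,

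$$\|U^*\mathcal X_0-Av\|_2\le\epsilon,\qquad\|U^*\Psi(\mathcal X_0)-Bv\|_2\le\epsilon.$$

The map $f_0=U^*\Psi U$ is admissible in Step 1, and $\|Bv-f_0(Av)\|_2\le2\epsilon+\hat b$. The fitted map $f$ satisfies the same bound up to $1/n$. As $f$ is 1-Lipschitz, it follows that

$$\|Uf(U^*\mathcal X_0)-\Psi(\mathcal X_0)\|_2\le4\epsilon+2\hat b+1/n.$$

The logarithm of the number of candidates is $O(M^2\log n)=o(n^{1/4})$, so Lemma 6.1 bounds the estimation risk.

For the forecast, restart the recursion at time $2q^2+1$. This gives a copy of $\mathcal X_n$ that is independent of $\hat\Psi$ and within $CL^q$ of $\mathcal X_n$ in $L^2$. Both $\hat\Psi$ and $\Psi$ are 1-Lipschitz, so the forecasting bound follows. ∎

### 6.2. Proof of Theorem 4.1

Put $\theta=L^{5/2}$, so that $L^3<\theta<L^2$. Define

$$\mathcal U_t=(\theta^k\mathcal E_{t-2k})_{k\ge0}\in\ell^2(\mathbb H),\qquad w(m)=\sup_G\operatorname{tail}_m(G(\mathcal U_0)),$$

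where the supremum is over 1-Lipschitz maps $G:\ell^2(\mathbb H)\to\ell^2$. For integer $m$,

$$\operatorname{tail}_m(Y)=\inf_{\dim S\le m}E\operatorname{dist}^2(Y-EY,S)\le\inf_{\dim S\le m}E\operatorname{dist}^2(Y,S).\tag{6.1}$$

Thus $\operatorname{tail}_m$ is continuous in $L^2$ and does not increase under orthogonal projections. In defining $w(m)$ we may therefore assume that $G(0)=0$ and that $G$ takes values in some $\mathbb R^N$.

The next lemma uses a duality between widths and eigenvalues, in the spirit of Ismagilov [12].

**Lemma 6.3.** *For each $m$ there is a space $V$ of square-integrable real functions of $(\mathcal E_{-k})_{k\ge0}$, with $\dim V\le(2m+1)^3$, such that*

$$E\|\mathcal Y-\Pi_V\mathcal Y\|^2\le Cw(m)\quad\text{for all }\Psi\in\mathcal C_L.$$

*Here $\Pi_V$ is the orthogonal projection on $V$, applied coordinatewise.*

*Proof.* For a 1-Lipschitz $G$, put $\bar G=G-EG(\mathcal U_0)$. Let $K_G$ be the integral operator with kernel $\langle\bar G(u),\bar G(u')\rangle$ on $L^2$ of the law of $\mathcal U_0$. It has the same nonzero eigenvalues as the covariance of $G(\mathcal U_0)$. The set of all $K_G$ is convex, because $\sqrt p\,G_1\oplus\sqrt{1-p}\,G_2$ is 1-Lipschitz.

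The set $\mathcal A=\{A:0\le A\le I,\ \operatorname{tr}A\le m\}$ is convex and weak* compact. The function $\operatorname{tr}((I-A)K_G)$ is affine in each argument and weak* continuous in $A$. Its minimum over $\mathcal A$ is $\operatorname{tail}_m(G(\mathcal U_0))$. Under these conditions Fan's minimax theorem [8] permits the exchange of minimum and supremum. Hence a single $A\in\mathcal A$ satisfies $\operatorname{tr}((I-A)K_G)\le w(m)$ for every $G$.

Let $V_0$ be spanned by the constants and the eigenvectors of $A$ with eigenvalue at least $1/2$. Then $\dim V_0\le2m+1$ and $I-\Pi_{V_0}\le2(I-A)$, so

$$E\|G-\Pi_{V_0}G\|^2\le2w(m).\tag{6.2}$$

The three sequences $(\theta^k\mathcal E_{-3k-i})_{k\ge0}$, $i=0,1,2$, are independent copies of $\mathcal U_0$. By (2.1), the Cauchy–Schwarz inequality and $L^3<\theta$, the element $\mathcal Y$ is a $C$-Lipschitz function of each when the other two are fixed. Take $V=V_0\otimes V_0\otimes V_0$. The three projections commute, so the squared error of their product is at most the sum of their squared errors. Now apply (6.2) conditionally. ∎

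**Lemma 6.4.** *Let $G:\ell^2(\mathbb H)\to\mathbb R^N$ be 1-Lipschitz with $|G(0)|\le1$, and let $S=\operatorname{span}\{G(\mathcal U_t):0\le t<n\}$. Then*

$$R_n^f\ge cE\operatorname{dist}^2(G(\mathcal U_n),S),\qquad R_n\ge cE\operatorname{dist}^2\big(G(\mathcal U_0'),\,S+\mathbb R\,G(\mathcal U_{-1}')\big).$$

*Moreover, $\tau(m)\ge cw(m)$. The constant $c$ depends only on $L$.*

*Proof.* We first make the spanning vectors linearly independent. Let $h(u)=\sum_k2^{-k}\langle u_k,e_1\rangle$. The difference of the values of $h$ at any two of the histories involved is a series of independent nondegenerate variables with infinitely many nonzero coefficients. By Lévy's theorem [14], a convergent series of independent variables has no atoms if the product of their largest atoms is zero. Hence these values of $h$ are almost surely distinct.

Append to $G$ the coordinates $\delta(\arctan h)^k$, $0\le k\le n$. For small $\delta$ the enlarged map $\tilde G$ is 2-Lipschitz, and $|\tilde G(0)|\le2$. By the Vandermonde determinant, its values at the spanning histories are almost surely linearly independent. Appending coordinates cannot decrease the distances in the statement, so it suffices to prove the risk bounds for $\tilde G$. Let $\mathbb R^{\tilde N}$ be its target space.

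Let $P_J$ be the projection on $\operatorname{span}(e_1,\dots,e_J)$. Identify the orthogonal complement isometrically with $\ell^2(\mathbb H)\oplus\mathbb R^{\tilde N}$. Write $x=(P_Jx,x^{\rm m},x^{\rm o})$, where the last two parts serve as memory and output. Put

$$\Lambda x=(P_Jx,x_0^{\rm m},x_1^{\rm m},\dots)\in\ell^2(\mathbb H),$$

and let $\Lambda_{\rm ev}x$ consist of the entries of $\Lambda x$ in positions $0,2,4,\dots$. For an orthogonal matrix $\Gamma$ define

$$\Psi_\Gamma(x)=\big(0,\ \sqrt\theta\,\Lambda x,\ c_0\Gamma\tilde G(\Lambda_{\rm ev}x)\big),\qquad c_0=\tfrac12\sqrt{L^2-\theta}.$$

Then $\Psi_\Gamma\in\mathcal C_L$. The recursion

$$\Lambda\mathcal X_t=(P_J\mathcal E_t,\ \sqrt\theta\,\Lambda\mathcal X_{t-1}+\mathcal E_t^{\rm m})$$

does not involve $\Gamma$. Comparing it with the recursion for $(\theta^{k/2}\mathcal E_{t-k})_{k\ge0}$, we find that $Z_t=\Lambda_{\rm ev}\mathcal X_t$ satisfies

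$$\|Z_t-\mathcal U_t\|_2\le\frac{2\|(I-P_J)\mathcal E_0\|_2}{1-\sqrt\theta}\longrightarrow0\quad\text{as }J\to\infty.\tag{6.3}$$

Draw $\Gamma$ from Haar measure. The sample is determined by the innovations and the restriction of $\Gamma$ to

$$S_J=\operatorname{span}\{\tilde G(Z_t):0\le t<n\}.$$

Condition on these. Composing $\Gamma$ with the reflection that fixes $S_J$ and negates $S_J^\perp$ preserves its conditional law. Every forecast of the output $c_0\Gamma\tilde G(Z_n)$ therefore has conditional mean squared error at least $c_0^2\operatorname{dist}^2(\tilde G(Z_n),S_J)$.

For the estimation risk, condition also on the innovations of the test path. The test curve $\mathcal X_0'$ involves $\Gamma$ only through $\Gamma\tilde G(Z_{-1}')$. The same argument applies after $\tilde G(Z_{-1}')$ is added to $S_J$.

The distance to a span is continuous wherever the spanning vectors are linearly independent. Thus (6.3) and Fatou's lemma give both risk bounds.

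Finally, take $\Gamma=I$. The output part of $\mathcal X_1$ tends to $c_0\tilde G(\mathcal U_0)$ in $L^2$ as $J\to\infty$. Hence $\tau(m)\ge c_0^2\operatorname{tail}_m(G(\mathcal U_0))$, and the last claim follows by taking the supremum over $G$. ∎

*Proof of Theorem 4.1.* The histories $\mathcal U_0'$ and $\mathcal U_{-1}'$ use times of opposite parity, so they are independent. The subspace in the bound for $R_n$ is therefore independent of $\mathcal U_0'$, and it has dimension at most $n+1$. By (6.1), $R_n\ge cw(n+1)$. Lemma 6.3 and (6.1) give $\tau((2n+3)^3)\le Cw(n+1)$. Since $(2n+3)^3\le n^4$ for large $n$, the lower bound follows.

For the upper bound, take $m=\lfloor(M^{1/3}-1)/2\rfloor$, which exceeds $n^{1/40}$ for large $n$. Add to $\mathcal V$ the joint law of an orthonormal basis of $V$, padded with zeros. Lemmas 6.3 and 6.4 give $\Delta\le Cw(m)\le C\tau(m)$, and Lemma 6.2 completes the proof. ∎

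### 6.3. Proof of Theorem 4.2

*Upper bounds.* The argument is a weighted form of the influence bounds for Boolean functions [19]. Define the increasing function $g(x)=\min(x,1)(1+|\log x|)$. For $i=(k,j)$, with $k\ge0$ and $j\ge1$, put

$$a_i=2L^{2k}\lambda_j,\qquad T(\rho)=\sum_ig(a_i/\rho).$$

We claim that, for a suitable $v$ in Lemma 6.2,

$$\Delta\le C\rho\quad\text{whenever}\quad4T(\rho)\le\log M.\tag{6.4}$$

Write $\xi_{-k,j}=Q_j(U_i)$, where $Q_j$ is the quantile function of the score and the $U_i$ are independent uniform variables. For every $l\ge0$,

$$E\operatorname{Var}(Q_j(U_i)\mid\text{first }l\text{ binary digits of }U_i)\le6\sqrt\kappa\,2^{-l/2}.\tag{6.5}$$

This is clear for $l=0$. For $l\ge1$, the two extreme dyadic cells contribute at most $(2\kappa2^{-l})^{1/2}$, by the Cauchy–Schwarz inequality. On the other cells $Q_j$ is monotone and $|Q_j|\le(\kappa2^l)^{1/4}$. Their oscillations thus sum to at most $2(\kappa2^l)^{1/4}$, and they contribute at most $4\sqrt\kappa\,2^{-l/2}$.

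Expand $\mathcal Y$ in the Walsh basis of all the digits. The coefficients $y_\alpha$ are indexed by finite sets $\alpha$ of digits. Let $l_i(\alpha)$ be the position of the last digit of $U_i$ in $\alpha$, or zero if there is none. By (2.1), $\mathcal Y$ is $\sqrt{a_i}$-Lipschitz in the $i$-th score. Resampling the digits of $U_i$ after position $l$ and using (6.5) gives

$$\sum_{\alpha:\,l_i(\alpha)>l}\|y_\alpha\|^2\le Ca_i2^{-l/2}.\tag{6.6}$$

Put $x_i=a_i/\rho$, $m_i=\lceil2\log_2\max(x_i,1)\rceil$ and $b_i=\log\max(1/x_i,1)$. Assign to $\alpha$ the costs

$$c_i(\alpha)=(b_i+l_i(\alpha)-m_i)\,\mathbb 1\{l_i(\alpha)>m_i\}.$$

By (6.6),

$$\sum_\alpha c_i(\alpha)\|y_\alpha\|^2\le C(1+b_i)a_i2^{-m_i/2}\le C\rho\,g(x_i).$$

Let $\mathcal I=\{\alpha:\sum_ic_i(\alpha)\le T(\rho)\}$. Markov's inequality gives $\sum_{\alpha\notin\mathcal I}\|y_\alpha\|^2\le C\rho$.

For one variable, $2^{l-1}$ sets of digits have their last digit in position $l\ge1$. Therefore

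$$|\mathcal I|\le e^{T(\rho)}\sum_\alpha e^{-\sum_ic_i(\alpha)}=e^{T(\rho)}\prod_i2^{m_i}\Big(1+\frac{e^{-b_i}}{e-2}\Big)\le e^{4T(\rho)}\le M.$$

Complete $\mathcal I$ to a family of $M$ distinct Walsh functions. They are orthonormal. Being characters, they are jointly uniform on a subgroup of $\{-1,1\}^M$, so their law is in $\mathcal V$. This proves (6.4).

Under (A3), we use

$$\sum_jg(Aj^{-s})\le A^{1/s}\int_0^\infty g(u^{-s})\,du=CA^{1/s},\qquad A>0.\tag{6.7}$$

Summing over $k$ gives $T(\rho)\le C\rho^{-1/s}$. We may thus take $\rho=C(\log n)^{-s}$.

Under (A4), put $H=\log(1/\rho)$. There are $O(H^{1+1/\omega})$ pairs $(k,j)$ with $2k\log(1/L)+\zeta j^\omega\le4H$, and each contributes $O(H)$ to $T(\rho)$. The remaining pairs contribute $O(1)$, because $g(x)\le C\sqrt x$. Hence $T(\rho)\le CH^{2+1/\omega}$, and we may take $H=c(\log n)^{\omega/(2\omega+1)}$.

In both cases Lemma 6.2 gives the upper bounds on the risks.

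*Lower bounds.* For $z\in\mathbb R^d$ define the unit vector

$$\Phi(z)=\bigotimes_{j=1}^d(\cos z_j,\sin z_j).$$

Its partial derivatives are orthonormal and orthogonal to $\Phi(z)$. In particular $\Phi$ is 1-Lipschitz. Also,

$$\langle\Phi(z),\Phi(z')\rangle=\prod_j\cos(z_j-z_j').$$

Suppose that $z(\cdot)$ is a linear map on $\ell^2(\mathbb H)$ of norm at most $1/r$, where $r\le1$. Suppose also that

$$E\langle\Phi(z(\mathcal U)),\Phi(z(\tilde{\mathcal U}))\rangle^2\le n^{-4}\tag{6.8}$$

for any two distinct histories $\mathcal U,\tilde{\mathcal U}$ occurring in Lemma 6.4. Each bound of that lemma involves at most $n+2$ such vectors. By Markov's inequality for the Hilbert–Schmidt norm, their Gram matrix is at least $I/2$ with probability tending to one. On that event, each vector has squared distance at least $1/2$ from the span of the others. Lemma 6.4 with $G=r\Phi\circ z$ then gives $R_n\ge cr^2$ and $R_n^f\ge cr^2$.

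Under (A3), put $\gamma=(3\kappa)^{-1/2}$. Since $\cos^2x\le1-x^2+x^4/3$, independent copies $\xi,\xi'$ of a score satisfy

$$E\cos^2(\gamma(\xi-\xi'))\le1-\gamma^2.\tag{6.9}$$

Take $z_j(u)=\gamma\langle u_0,e_j\rangle/\sqrt{\lambda_j}$ for $j\le d=\lceil C\log n\rceil$. Then (6.8) holds for large $C$, and $r^2=\lambda_d/\gamma^2\asymp(\log n)^{-s}$.

Under (A4), let $H$ be a large integer and $p=\lceil e^H\rceil$. Let $z(u)$ list the coordinates

$$\langle u_k,e_j\rangle/(\theta^k\sqrt{\lambda_j}),\qquad0\le k<H,\quad j\le H^{1/\omega},$$

each repeated $p$ times. Its norm is at most $e^{CH}$. Splitting at $|\xi|=p^{1/6}$, and using Chebyshev's inequality and the density bound, we obtain

$$\sup_xE\cos^{2p}(\xi-x)\le Cp^{-1/3}.$$

For two times $t>t'$ on the same path, the left side of (6.8) is

$$E\prod_{k,j}\cos^{2p}(\xi_{t-2k,j}-\xi_{t'-2k,j}).$$

Integrate out $\xi_{t-2k,j}$ in the order $k=0,1,\dots$, using the last bound each time. At each stage this variable occurs in only one remaining factor. The expectation is therefore at most $(Cp^{-1/3})^{H\lfloor H^{1/\omega}\rfloor}$. The same bound holds for independent paths. Thus (6.8) holds with $H=\lceil C(\log n)^{\omega/(2\omega+1)}\rceil$, and both risks are at least $e^{-CH}$. ∎

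### 6.4. Proof of Theorem 4.3

Put $u=\sum_{j=d+1}^{2d}\xi_{n,2j}e_{2j-1}$ and $\bar u=u/\|u\|$. The even coordinates of $\mathcal X_n$ are those of $\mathcal E_n$. Hence

$$E\langle\bar u,\Psi(\mathcal X_n)\rangle\ge L\sqrt{\lambda_{4d}}\,E\|u\|\ge\tfrac L2\sqrt{d\lambda_{4d}}.$$

The odd coordinates of $\mathcal X_1,\dots,\mathcal X_n$ are independent of $u$. Given $u$, each $\langle\bar u,\mathcal X_t\rangle$ is centred Gaussian with variance at most $2\lambda_{2d}$. The Gaussian maximal inequality yields

$$E\|\tilde{\mathcal X}_{n+1}-\Psi(\mathcal X_n)\|\ge\tfrac L2\sqrt{d\lambda_{4d}}-2W\sqrt{\lambda_{2d}\log(2n)}.$$

Take $d=\lceil C_W\log n\rceil$ with $C_W$ large. The right side is then at least $c\sqrt{d\lambda_d}$, and the theorem follows. ∎

### 6.5. Proof of Theorem 4.4

*Part (a).* The upper bound follows from $R_n^c\le R_n$. We prove the lower bound in three steps.

*Step 1: a random vector field.* Let $d=\lceil C\log n\rceil$ be so large that $(2n+3)(1-\gamma^2)^{d/2}\le1/n$, and put $D=d^3$. Let $\Gamma$ be a $D\times2^d$ matrix with independent $N(0,1/D)$ entries, and define $K(z)=\Gamma\Phi(z)$. Let $\Omega$ be the event that $K$ is 2-Lipschitz and $1/2\le|K|\le2$ everywhere. We show that $P(\Omega)\to1$ by a net argument, as in [4].

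The matrix $O(z)=[\Phi,\partial_1\Phi,\dots,\partial_d\Phi]$ has orthonormal columns. It is periodic and $\sqrt{d+1}$-Lipschitz in $z$. For fixed $z$, the singular values of $\Gamma O(z)$ are within $\sqrt{(d+1)/D}+u$ of one, except with probability $2e^{-Du^2/2}$ [7, Theorem II.13].

A grid of mesh $4^{-d}$ on one period has $e^{O(d^2)}$ points. So, with probability tending to one, the singular values at all grid points lie in $[3/4,5/4]$. Also $\|\Gamma\|\le2^d$ with probability tending to one, because $E\|\Gamma\|_{HS}^2=2^d$. Moving off the grid then changes the singular values by at most $(d+1)2^{-d}$. This proves the claim.

*Step 2: the operators.* Write $x_j=\langle x,e_j\rangle$. Fix $\delta>0$ such that $\langle\mathcal E_0,e_2\rangle$ is at least $\delta$ with probability at least $p_0>0$, and at most $-\delta$ with probability at least $p_0$. Let $b(x)$ be $x_2/\delta$ clipped to $[-1,1]$. Put

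$$z(x)=(\gamma x_j/\sqrt{\lambda_j})_{j=3}^{d+2},\qquad r=\sqrt{\lambda_{d+2}}/\gamma,\qquad c_1=L/10.$$

Choose $J\ge d+2$ with $\sum_{j>J}\lambda_j\le r^2/n$. Let $x^{\rm m}\in\mathbb R^d$ and $x^{\rm o}\in\mathbb R^D$ be two disjoint blocks of coordinates with indices above $J$. Let $\Pi$ be the projection of $\mathbb R^D$ on the centred ball of radius $2c_1r$. Define

$$\Psi(x)^{\rm m}=c_1r\,z(x),\qquad\Psi(x)^{\rm o}=c_1r\,b(x)K(z(x)),\qquad\psi(x)=c_1\big\langle\Pi x^{\rm o},K(x^{\rm m}/(c_1r))\big\rangle,$$

and let all other coordinates of $\Psi$ vanish.

On $\Omega$, once $2r\le\delta$, these three maps have Lipschitz constants at most $c_1$, $3c_1$ and $6c_1$. As $\Psi(0)=0$, we have $\Psi\in\mathcal C_L$. For every $\Gamma$, the recursion defines $\mathcal X_t$ as a function of $\mathcal E_t,\mathcal E_{t-1},\mathcal E_{t-2}$. We may therefore work with the Gaussian prior and restrict to $\Omega$ at the end.

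Put $z_t=z(\mathcal E_t)$, $b_t=b(\mathcal E_t)$ and $\tilde z_t=z_t+\mathcal E_{t+1}^{\rm m}/(c_1r)$. On $\Omega$,

$$\big|\psi(\mathcal X_0')-c_1^2r\,b_{-1}'|K(z_{-1}')|^2\big|\le\|(I-P_J)\mathcal E_0'\|=o_P(r).\tag{6.10}$$

*Step 3: the sign $b_{-1}'$ is hidden.* The sample involves $K$ only at $z_{-1},\dots,z_{n-1}$ and $\tilde z_{-1},\dots,\tilde z_{n-2}$. The test curve involves $K$ at $z_{-2}'$ and $\tilde z_{-2}'$, and through the product $b_{-1}'K(z_{-1}')$.

Let $S$ be the span of the values of $\Phi$ at these $2n+3$ points other than $z_{-1}'$. By (A2), $S$ is independent of $z_{-1}'$. By (6.9), the second moment matrix of $\Phi(z_{-1}')$ has Hilbert–Schmidt norm at most $(1-\gamma^2)^{d/2}$. Hence

$$E|P_S\Phi(z_{-1}')|^2\le(2n+3)(1-\gamma^2)^{d/2}\le1/n.$$

Let $\mathcal G$ be generated by the restriction of $\Gamma$ to $S$ and by all scores of both paths except $\xi_{-1,2}'$. Any estimate $\tilde\psi(\mathcal X_0')$ is determined by $\mathcal G$ and $b_{-1}'K(z_{-1}')$. The variable $b_{-1}'$ is independent of $(\mathcal G,\Gamma)$.

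Given $\mathcal G$, the vector $K(z_{-1}')$ has law $N(\mu,\sigma^2I/D)$, where

$$\mu=\Gamma P_S\Phi(z_{-1}'),\qquad\sigma^2=1-|P_S\Phi(z_{-1}')|^2.$$

The total variation distance between this law and its reflection through the origin is at most $\sqrt D|\mu|/\sigma$. This tends to zero in probability, since $E|\mu|^2\le1/n$. The two-point testing bound gives

$$P\big(|b_{-1}'|=1,\ b_{-1}'\tilde\psi(\mathcal X_0')\le0\big)\ge p_0-o(1).$$

By (6.10), with probability at least $p_0-o(1)$ the event $\Omega$ holds and the estimation error is at least $c_1^2r/8$. Hence $R_n^c\ge cr^2\asymp(\log n)^{-s}$.

*Part (b).* We use Hermite approximation, as in [1]. Let $\mathcal L$ be the class of 1-Lipschitz $f:\mathbb H\to\mathbb R$ with $|f(0)|\le1$, and now put $a_i=L^k\lambda_j$ for $i=(k,j)$. By (2.1), $f(\mathcal X_0)$ is a $(1-L)^{-1/2}$-Lipschitz function of the Gaussian scores for the norm $(\sum_ia_i\xi_i^2)^{1/2}$. Its Hermite coefficients therefore satisfy

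$$\sum_\alpha\Big(\sum_i\alpha_i/a_i\Big)f_\alpha^2\le(1-L)^{-1}.$$

Keeping the multi-indices with $\sum_i\alpha_i/a_i\le1/\rho$ leaves a squared error of at most $C\rho$. For any $\eta>0$, the logarithm of their number is at most

$$\eta/\rho-\sum_i\log(1-e^{-\eta/a_i})\le\eta/\rho+C\sum_ig(a_i/\eta)\le\eta/\rho+C\eta^{-1/s},$$

by (6.7). Take $\eta=\rho^{s/(s+1)}$ and $\rho=C(\log n)^{-s-1}$ with $C$ large. Then at most $M$ multi-indices are kept.

It follows that $\mathcal L$ has a $C\sqrt\rho$-net in $L^2(\pi)$, consisting of members of $\mathcal L$, whose log-cardinality is $O(M\log n)$. A statistician who knows $\pi$ can choose such a net before seeing the sample. Since $\psi\in\mathcal L$, Lemma 6.1 completes the proof. ∎

### 6.6. Proof of Theorem 5.1

Let $F_a(u)=P(\|\mathcal E_0+a\|^2\le u)$, with characteristic function $\phi_a$. We use a comparison of the type in [10]. In a complete eigenbasis of the innovation covariance,

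$$\phi_a(t)=\phi_0(t)\exp\Big(\sum_j\frac{ita_j^2}{1-2it\lambda_j}\Big),\qquad|\phi_0(t)|=\prod_j(1+4t^2\lambda_j^2)^{-1/4}.$$

The exponent has nonpositive real part and modulus at most $|t|\,\|a\|^2$, and $\phi_0$ is integrable. By Fourier inversion, the $F_a$ have uniformly bounded densities, and

$$\|F_a-F_0\|_\infty\le C\|a\|^2.\tag{6.11}$$

Replace the pairs in Algorithm 5.1 by the coupled pairs. Let $\tilde F$ be the empirical distribution function of the resulting squared residuals, and let $\tilde u$ be the corresponding order statistic. Then

$$E|\hat u-\tilde u|\le CqL^q,\qquad|\tilde F(\tilde u)-(1-\beta)|\le1/q.$$

Given $\hat\Psi$, these squared residuals are i.i.d. By (6.11), their distribution function $\bar F$ is within $C\mathcal R(\hat\Psi)$ of $F_0$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $E\|\tilde F-\bar F\|_\infty\le Cq^{-1/2}$.

The conditional coverage equals $F_a(\hat u)$ with $a=\Psi(\mathcal X_n)-\hat\Psi(\mathcal X_n)$. Its distance from $1-\beta$ is at most

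$$C\|a\|^2+C|\hat u-\tilde u|+C\mathcal R(\hat\Psi)+\|\tilde F-\bar F\|_\infty+1/q.$$

Take expectations and apply Theorem 4.2(a). ∎
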